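# Second-order composed multiplier rules for set-valued vector equilibrium problems with naturally quasiconvex blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lin, Zeng, Peng and Li proved a multiplier rule for cone-convex set-valued vector equilibrium problems in terms of the second-order composed contingent epiderivative. We extend it to problems, on a convex set and with solid ordering cones, whose data split into finitely many blocks. Each block may be cone-convex, or naturally quasiconvex with cone-convex values and closed epigraph. All nonconvex blocks except at most one are assumed cone-Lipschitz near the solution. If $m$ nonconvex blocks fail a radial extremality condition in the chosen critical direction, then $m+1$ multipliers suffice, and this number is sharp. For $m=0$ the conclusion of the convex theorem holds unchanged. No derivability of the epigraph and no convexity of a derivative is assumed. Examples with $m=0$ show that the first-order multiplier rule can fail and that the range of the composed epiderivative can be nonconvex.

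**MSC:** 90C46; 90C26; 49J53

**Keywords:** set-valued vector equilibrium problems; second-order composed contingent epiderivatives; natural quasiconvexity; weakly efficient solutions; multiplier rules

## 1 Introduction

Multiplier rules for vector equilibrium problems are usually proved by separating a convex set from the negative ordering cone. Gong [1] worked with cone-convex data, and Long *et al.* [2] with nearly cone-subconvexlike data. Li *et al.* [3] used the contingent cone of a contingent cone to define a second-order epiderivative. Wang *et al.* [4] applied this construction to constrained set-valued vector equilibrium problems. Their Theorem 4.5 assumes that the objective and the constraint are cone-convex. At a weakly efficient solution, it provides a nonzero complementary multiplier that is nonnegative on the range of the composed epiderivative.

Further second-order conditions were obtained by Zhu *et al.* [5], Khanh and Tung [6], Zhang and Wang [7], Tung [8], and Luu *et al.* [9]. To our knowledge, the results in this line that give one linear multiplier for a whole derivative rely on convexity of the data, of their joint image, or of a derivative. García-Castaño and Melguizo-Padial [10] recently treated nonconvex set-valued problems, including equilibrium problems. Their multipliers are closed convex processes instead of linear functionals.

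Natural quasiconvexity, due to Tanaka [11] and studied for set-valued maps by Kuroiwa [12], is a standard weakening of cone-convexity. When it is imposed separately on the objective and on the constraint, their joint image can be nonconvex, and so can the derivatives. The surrogate method of Luenberger [13] and Greenberg and Pierskalla [14] still produces one functional for each map, but in general these functionals cannot be added to form a Lagrangian.

We show that they can be added on the composed epiderivative, provided that the critical direction is *radially extreme* for each nonconvex map and, if both maps are nonconvex, one of them is cone-Lipschitz. Here quasiconvexity is taken in the connected form of Definition 2.3, which includes all cone-convex maps. Radial extremality means that the value of the first-order epiderivative cannot be stretched along its own ray. The precise statement is Corollary 4.1, which contains [4, Theorem 4.5]. Theorem 4.1 treats finitely many blocks and every critical direction, and gives the sharp number of multipliers. The motivation comes from the classical fact that a positively homogeneous quasiconvex function behaves convexly on either side of its zero level; see Crouzeix [15]. That fact does not apply directly, since contingent derivatives need not inherit quasiconvexity. Our proof compares points of the epigraph at widely separated scales instead.

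Section 2 fixes the notation and the convexity notions. Section 3 proves the properties of composed epiderivatives that we need. Section 4 contains the multiplier rule and examples of its sharpness.

## 2 Preliminaries and notations

Let $X$, $Y$ and $Z$ be nonzero real normed spaces. Products carry the maximum norm. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interior, and let $C^*$ and $D^*$ be their dual cones. Let $E\subset X$ be nonempty and convex. All set-valued maps on $E$ have nonempty values.

Let $F:E\times E\to2^Y$ satisfy $0\in F(x,x)$ for $x\in E$, and let $G:E\to2^Z$. Put
$$F_{x_0}=F(x_0,\cdot),\qquad K=\{x\in E: G(x)\cap(-D)\neq\emptyset\}.$$

**Definition 2.1** (see [4]) A point $x_0\in K$ is a weakly efficient solution of the constrained set-valued vector equilibrium problem (CSVVEP) if $F_{x_0}(K)\cap(-\operatorname{int}C)=\emptyset$.

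**Definition 2.2** (see [16]) For a subset $S$ of a normed space, the contingent cone $T(S,p)$ consists of all $d$ such that $p+t_nd_n\in S$ for some $t_n\downarrow0$ and $d_n\to d$. We write
$$T''(S,p,d)=T(T(S,p),d).$$
This set is nonempty exactly when $d\in T(S,p)$.

**Lemma 2.1** *Consider the relation*
$$p+t(d+\tau e')\in S\quad\text{for some }e'\text{ with }\|e'-e\|<\delta. \tag{1}$$

(i) *Let $e\in T''(S,p,d)$ and $\delta>0$. There are arbitrarily small $\tau>0$ for each of which (1) holds for arbitrarily small $t>0$.*

(ii) *If, in addition, $S$ is convex, then for every sufficiently small $\tau>0$, (1) holds for all sufficiently small $t>0$.*

(iii) *If $S$ is convex, then $T''(S,p,d)$ is empty or a convex cone. It contains $e$ whenever $p+t_n(d+\tau_ne_n)\in S$ with $t_n,\tau_n\to0^+$ and $e_n\to e$.*

*Proof* For (i), apply Definition 2.2 twice. If $S$ is convex and $p\in\operatorname{cl}S$, then $T(S,p)=\operatorname{cl}\operatorname{cone}(S-p)$, and $\operatorname{dist}(p+tq,S)=o(t)$ for every $q\in T(S,p)$; see [16, Chapter 4]. Applying these facts to $S$ and to $T(S,p)$ gives (ii) and the first assertion of (iii). In the last assertion we have $p\in\operatorname{cl}S$, so $d+\tau_ne_n\in T(S,p)$ for all $n$. Hence $e\in T''(S,p,d)$. □

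For the rest of this section and in Section 3, $W$ is a nonzero normed space and $Q\subset W$ is a closed convex pointed cone with nonempty interior. For $\Phi:E\to2^W$, let
$$\operatorname{epi}\Phi=\{(x,y)\in E\times W:y\in\Phi(x)+Q\}.$$
The map is *$Q$-convex* if this set is convex. For $q=(x,y)$ and $q'=(x',y')$ in $\operatorname{epi}\Phi$, put
$$\Delta(q,q')=\bigl\{(\theta,\mu)\in[0,1]^2:\bigl((1-\theta)x+\theta x',\,(1-\mu)y+\mu y'\bigr)\in\operatorname{epi}\Phi\bigr\}.$$

**Definition 2.3** The map $\Phi$ is

(i) *naturally $Q$-quasiconvex* (cf. [11, 12]) if, for all $q,q'\in\operatorname{epi}\Phi$ and $\theta\in[0,1]$, there is $\mu$ with $(\theta,\mu)\in\Delta(q,q')$;

(ii) *connectedly $Q$-quasiconvex* if, for all $q,q'\in\operatorname{epi}\Phi$, the points $(0,0)$ and $(1,1)$ lie in one connected component of $\Delta(q,q')$;

(iii) *$Q$-Lipschitz near $x_0$* if there is $L\ge0$ such that $\Phi(x)\subset\Phi(x')+Q+L\|x-x'\|B_W$ for all $x,x'\in E$ near $x_0$, where $B_W$ is the closed unit ball.

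Condition (ii) lets us treat the following two classes together.

**Proposition 2.1** *The map $\Phi$ is connectedly $Q$-quasiconvex in each of these cases:*

(a) *$\Phi$ is $Q$-convex;*

(b) *$\Phi$ is naturally $Q$-quasiconvex, every $\Phi(x)+Q$ is convex, and $\operatorname{epi}\Phi$ is closed in $E\times W$.*

*Every connectedly $Q$-quasiconvex map $\Phi$ is naturally $Q$-quasiconvex, and $\Phi(V)+Q$ is convex for every convex $V\subset E$.*

*Proof* In case (a), $\Delta(q,q')$ contains the diagonal. In case (b), it is compact and its fibre over each $\theta$ is a nonempty interval. A partition of it into two nonempty compact sets would project to such a partition of $[0,1]$, so it is connected. The last assertions hold because a connected subset of $[0,1]^2$ containing $(0,0)$ and $(1,1)$ projects onto $[0,1]$ in both coordinates. □

For some cones, convexity of the level sets is enough for a continuous single-valued map.

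**Proposition 2.2** *Suppose that $\dim W<\infty$ and that no face of $Q^*$, including $Q^*$ itself, has dimension two. Let $g:E\to W$ be continuous, with $\{x\in E:g(x)\in y-Q\}$ convex for every $y\in W$. Then $g$ is connectedly $Q$-quasiconvex.*

*Proof* By the theorem of Benoist, Borwein and Popovici [17], convexity of these level sets implies that $\lambda\circ g$ is quasiconvex whenever $\lambda$ spans an extreme ray of $Q^*$.

Fix $x,x'\in E$ and $x''\in[x,x']$. Put $a=g(x)-g(x')$ and $P=\{\lambda\in Q^*:\lambda(a)\ge0\}$. Let $\lambda$ span an extreme ray of $P$, and let $M$ be the face of $Q^*$ whose relative interior contains $\lambda$. If $\dim M\ge3$, there is $\nu\in\operatorname{span}M$, independent of $\lambda$, with $\nu(a)=0$. Then $\lambda\pm\varepsilon\nu\in P$ for small $\varepsilon$, which is impossible. Thus $\dim M=1$, and so $\lambda(g(x''))\le\lambda(g(x))$.

The closed pointed cone $P$ is generated by its extreme rays, so this inequality holds on all of $P$. Interchanging $x$ and $x'$, we obtain
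$$\lambda(g(x''))\le\max\{\lambda(g(x)),\lambda(g(x'))\}\quad\text{for all }\lambda\in Q^*.$$
By strict separation, the segment $[g(x),g(x')]$ meets $g(x'')+Q$. Hence $g$ is naturally $Q$-quasiconvex, and Proposition 2.1(b) applies. □

The face condition holds for the positive semidefinite cones, whose faces have dimensions $r(r+1)/2$, and for the Lorentz cones of dimension at least three.

## 3 Second-order composed contingent epiderivatives of quasiconvex maps

Fix $p=(x_0,b)$ with $b\in\Phi(x_0)$, and fix $d=(u,h)\in T(\operatorname{epi}\Phi,p)$.

**Definition 3.1** (see [4]) The second-order composed contingent epiderivative of $\Phi$ is given by
$$D''\Phi_+(x_0,b,u,h)(x)=\{y:(x,y)\in T''(\operatorname{epi}\Phi,p,d)\}.$$

**Definition 3.2** The direction $d=(u,h)$ is *radially extreme* for $\Phi$ at $p$ if
$$(u,\rho h)\notin T(\operatorname{epi}\Phi,p)\quad\text{for every }\rho>1.$$

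**Remark 3.1** Radial extremality forces $h\ne0$. It holds if $h\in-Q\setminus\{0\}$ is a $Q$-minimal element of the set $\{y:(u,y)\in T(\operatorname{epi}\Phi,p)\}$. If $\Phi$ is single-valued and has Hadamard directional derivative $h$ in the direction $u$ relative to $E$, then that set equals $h+Q$. In this case radial extremality means exactly that $h\notin Q$.

For a convex map one can take $\mu=\theta$ in $\Delta(q,q')$. Near a radially extreme direction, a one-sided approximate version of this remains true.

**Lemma 3.1** *Let $\Phi$ be connectedly $Q$-quasiconvex and let $d$ be radially extreme. For each $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that*
$$q=p+t(d+a)\in\operatorname{epi}\Phi,\qquad q'=p+s(d+a')\in\operatorname{epi}\Phi,$$
*where $0<t<s<\delta$ and $\|a\|,\|a'\|<\delta$. If $t/(s-t)\le\theta\le1$, then $(\theta,\mu)\in\Delta(q,q')$ for some $\mu\le(1+\varepsilon)\theta$.*

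*Proof* Put $\rho=1+\varepsilon/2$. Since $(u,\rho h)\notin T(\operatorname{epi}\Phi,p)$, there is $\delta>0$ such that
$$p+r\bigl((u,\rho h)+a''\bigr)\notin\operatorname{epi}\Phi\quad\text{whenever }0<r<\delta,\ \|a''\|<\rho\delta. \tag{2}$$
Write $\ell(\theta)=(1-\theta)t+\theta s$. The point of $\operatorname{epi}\Phi$ corresponding to any $(\theta,\mu)\in\Delta(q,q')$ has the form
$$\bigl(x_0+\ell(\theta)(u+a_1),\ b+\ell(\mu)(h+a_2)\bigr),\qquad\|a_1\|,\|a_2\|<\delta.$$
By (2), the continuous function $\ell(\mu)/\ell(\theta)$ never equals $\rho$ on $\Delta(q,q')$. It equals $1$ at $(0,0)$, so it is smaller than $\rho$ on the component of $(0,0)$.

This component contains a point $(\theta,\mu)$ over every $\theta\in[0,1]$. For $\theta\ge t/(s-t)$, the inequality $\ell(\mu)<\rho\ell(\theta)$ gives
$$\mu<\rho\theta+(\rho-1)\frac{t}{s-t}\le(2\rho-1)\theta=(1+\varepsilon)\theta.\qquad\square$$

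From now on in this section, $\Phi$ is connectedly $Q$-quasiconvex and $\lambda\in Q^*$. Put
$$f(x)=\inf\lambda(\Phi(x))\in[-\infty,\infty),\qquad U=\{x\in E:f(x)<0\}.$$
Natural quasiconvexity implies that $f$ is quasiconvex, so $U$ is convex. We abbreviate
$$\mathcal T=T''(\operatorname{epi}\Phi,p,d),\qquad\mathcal K(V)=T''(V,x_0,u)\quad(V\subset E).$$

Call $(x,y)\in\mathcal T$ *descending for $\lambda$* if the triple $(\lambda(b),\lambda(h),\lambda(y))$ is nonzero and its first nonzero entry is negative. In that case there are $c,\delta_0>0$ such that
$$\lambda\bigl(b+t(h+\tau y')\bigr)\le-ct\tau\quad\text{whenever }0<t,\tau<\delta_0,\ \|y'-y\|<\delta_0. \tag{3}$$
Together with Lemma 2.1(i) and (iii), this yields
$$(x,y)\text{ is descending for }\lambda\ \Longrightarrow\ x\in\mathcal K(U). \tag{4}$$
The next result extends (4) from elements of $\mathcal T$ to their sums, although these sums need not belong to $\mathcal T$.

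**Proposition 3.1** *Let $\lambda(b)=\lambda(h)=0$. Suppose that $\Phi$ is $Q$-convex or that $d$ is radially extreme. If $(\bar x,\bar y)$ is a finite sum of elements of $\mathcal T$ and $\lambda(\bar y)<0$, then $\bar x\in\mathcal K(U)$.*

*Proof* If $\Phi$ is $Q$-convex, then $(\bar x,\bar y)\in\mathcal T$ and (4) applies. So let $d$ be radially extreme.

Case 1: the sum has two terms $e=(x,y)$ and $e'=(x',y')$, with $\lambda(y)<0\le\lambda(y')$. Choose $\varepsilon>0$ such that
$$\lambda(y)+(1+\varepsilon)\lambda(y')<0. \tag{5}$$
For each $n$, use Lemma 2.1(i) with tolerance $1/n$ to make the following choices, in this order. Choose $\tau_n<1/n$ for $e$, and then $\sigma_n\le\tau_n/2$ for $e'$. Next choose $s_n<1/n$ and $e_n'=(x_n',y_n')$ with
$$q_n'=p+s_n(d+\sigma_ne_n')\in\operatorname{epi}\Phi,\qquad\|e_n'-e'\|<1/n.$$
Finally choose $t_n$ and $e_n=(x_n,y_n)$ with
$$q_n=p+t_n(d+\tau_ne_n)\in\operatorname{epi}\Phi,\qquad\|e_n-e\|<1/n,\qquad\theta_n:=\frac{t_n\tau_n}{s_n\sigma_n}<\frac1n.$$

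We have $t_n/s_n\le\theta_n/2$, and hence $t_n/(s_n-t_n)\le\theta_n$. For large $n$, Lemma 3.1 gives $\mu_n\le(1+\varepsilon)\theta_n$ with $(\theta_n,\mu_n)\in\Delta(q_n,q_n')$. Let $(\xi_n,\eta_n)$ be the corresponding point of $\operatorname{epi}\Phi$. Since $\lambda(b)=\lambda(h)=0$,
$$\lambda(\eta_n)=t_n\tau_n\Bigl[(1-\mu_n)\lambda(y_n)+\frac{\mu_n}{\theta_n}\lambda(y_n')\Bigr].$$
By (5), the upper limit of the bracket is negative. Thus $\xi_n\in U$ for large $n$.

With $r_n=(1-\theta_n)t_n+\theta_ns_n\in[t_n,s_n]$, we can write
$$\xi_n=x_0+r_n\Bigl(u+\frac{t_n\tau_n}{r_n}\bigl[(1-\theta_n)x_n+x_n'\bigr]\Bigr).$$
Here $r_n\to0$ and $t_n\tau_n/r_n\le\tau_n\to0$. Lemma 2.1(iii) gives $x+x'\in\mathcal K(U)$.

Case 2: the sum $\sum_l e^l$, with $e^l=(x^l,y^l)$, is arbitrary. Let $J_-$ index the terms with $\lambda(y^l)<0$, and let $J_+$ index the others. By adding a zero term, we may assume $J_+\neq\emptyset$. Put
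$$a=-\sum_{l\in J_-}\lambda(y^l),\qquad\beta_l=-\lambda(y^l)/a\quad(l\in J_-).$$
Since $\sum_{j\in J_+}\lambda(y^j)<a$, there are numbers $\gamma_j>\lambda(y^j)/a$, $j\in J_+$, whose sum is $1$. Then
$$(\bar x,\bar y)=\sum_{l\in J_-}\sum_{j\in J_+}(\gamma_je^l+\beta_le^j),\qquad\lambda(\gamma_jy^l+\beta_ly^j)=\beta_l\bigl(\lambda(y^j)-\gamma_ja\bigr)<0.$$
Case 1 applies to each pair. As $\mathcal K(U)$ is a convex cone, it contains $\bar x$. □

**Proposition 3.2** *Let $\Phi$ be $Q$-Lipschitz near $x_0$. Let $V\subset E$ be convex and $\bar x\in\mathcal K(V)$. Suppose that $\bar x-x\in\mathcal K(U)$ for some $(x,y)\in\mathcal T$ that is descending for $\lambda$. Then $\bar x\in\mathcal K(V\cap U)$.*

*Proof* There is $L>0$ such that $f(\zeta)\le f(\xi)+L\|\zeta-\xi\|$ for $\xi,\zeta\in E$ near $x_0$. Take $c$ and $\delta_0$ from (3), and let $0<\delta<\min\{\delta_0,c/(4L)\}$.

Choose $\tau<\delta$ as in Lemma 2.1(i) for $(x,y)$. Take it so small that Lemma 2.1(ii) applies to $\bar x-x\in\mathcal K(U)$ with parameter $\tau$, and to $\bar x\in\mathcal K(V)$ with parameter $\tau/2$. Fix $s>0$ and a point
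$$\xi''=x_0+s(u+\tau x'')\in U,\qquad\|x''-(\bar x-x)\|<\delta.$$
By (3), for arbitrarily small $t>0$ there is a point
$$\xi'=x_0+t(u+\tau x')\in E,\qquad\|x'-x\|<\delta,\qquad f(\xi')\le-ct\tau.$$

Put $\theta=t/s$ and $\xi=(1-\theta)\xi'+\theta\xi''$. For small $t$ we have $\theta<1$ and $f(\xi'')\le-ct\tau$, so quasiconvexity gives $f(\xi)\le-ct\tau$. For small $t$ we also have
$$\|\xi-x_0-2tu-t\tau\bar x\|\le2\delta t\tau+\theta t\|u+\tau x'\|\le3\delta t\tau.$$
Taking $t<\delta$ small enough, Lemma 2.1(ii) provides
$$\zeta=x_0+2t\Bigl(u+\frac\tau2\hat x\Bigr)\in V,\qquad\|\hat x-\bar x\|<\delta.$$
Then $\|\zeta-\xi\|\le4\delta t\tau$, and therefore $f(\zeta)\le(4L\delta-c)t\tau<0$. So $\zeta\in V\cap U$. Let $\delta\to0$ and apply Lemma 2.1(iii) to the convex set $V\cap U$. □

The hypotheses of Proposition 3.1 do not make the composed epiderivative, or its range, convex.

**Example 3.1** Let $E=\mathbb R_+$, $Q=\mathbb R^4_+$ and $s_j=1/j!$ for $j\ge1$. For $x>0$, let $a_1(x)$ be the largest $s_j\le x$ with $j$ odd, and let $a_2(x)$ be the largest with $j$ even. Put $a_1(0)=a_2(0)=0$ and
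$$\Psi(x)=\{y\in\mathbb R^4:y_1\ge-a_1(x),\ y_2\ge-a_2(x),\ y_1+y_2+y_3\ge0,\ y_4\ge-x\}.$$
The values are convex and increase with $x$. For $x\le x'$, the set $\Delta((x,y),(x',y'))$ therefore contains $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. Hence $\Psi$ is connectedly $Q$-quasiconvex.

We have $\min\{a_1(x),a_2(x)\}=o(x)$. Also $a_i(x)\le x$, with equality along a sequence tending to zero. It follows that
$$T(\operatorname{epi}\Psi,0)=\{(x,y):x\ge0,\ y_1,y_2,y_4\ge-x,\ \max\{y_1,y_2\}\ge0,\ y_1+y_2+y_3\ge0\}.$$
The direction $d=(1,(0,0,0,-1))$ is radially extreme, and
$$T''(\operatorname{epi}\Psi,0,d)=\{(x,y):y_4\ge-x,\ y\in A_0\},$$
where $A_0=\{y:\max\{y_1,y_2\}\ge0,\ y_1+y_2+y_3\ge0\}$. The range $A_0=A_0+Q$ is closed and nonconvex.

## 4 Second-order optimality conditions of weakly efficient solutions

Let $x_0\in K$ and $z_0\in G(x_0)\cap(-D)$. Put
$$W=Y\times Z,\quad Q=C\times D,\quad H(x)=F_{x_0}(x)\times G(x),\quad b=(0,z_0),\quad p=(x_0,b).$$
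A *critical direction* is an element $d=(u,v,w)\in T(\operatorname{epi}H,p)$ with
$$v\in-C,\qquad w\in-\operatorname{cl}(D+\mathbb Rz_0).$$
For such a direction, write $h=(v,w)$ and
$$A=\bigcup_{x\in X}D''H_+(x_0,b,u,h)(x).$$

A *splitting into blocks* is an identification of $W$ with a topological product $W_1\times\dots\times W_k$ of nonzero normed spaces under which
$$Q=Q_1\times\dots\times Q_k,\qquad H(x)=H_1(x)\times\dots\times H_k(x).$$
The single block $H$ and the pair $F_{x_0},G$ are always splittings. Convexity and Lipschitz properties of $H_i$ refer to the cone $Q_i$. We call $H_i$ *degenerate in the direction $d$* if it is not convex and $(u,h_i)$ is not radially extreme for it at $(x_0,b_i)$.

**Theorem 4.1** *Suppose that the following conditions hold:*

(i) *$H$ splits into connectedly quasiconvex blocks $H_1,\dots,H_k$;*

(ii) *all nonconvex blocks, with at most one exception, are Lipschitz near $x_0$;*

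(iii) *$x_0$ is a weakly efficient solution of (CSVVEP).*

*Let $d=(u,v,w)$ be a critical direction in which $m$ blocks are degenerate. Then there are nonzero pairs $(\phi_j,\psi_j)\in C^*\times D^*$, $j=0,\dots,m$, not necessarily distinct, such that*
$$\phi_j(v)=\psi_j(w)=\psi_j(z_0)=0\quad(j=0,\dots,m) \tag{6}$$
*and*
$$\inf_{(y,z)\in A}\ \max_{0\le j\le m}\bigl[\phi_j(y)+\psi_j(z)\bigr]=0. \tag{7}$$

*Proof* In this proof, $y=(y_1,\dots,y_k)$ denotes an element of $W$.

*Step 1: one functional for each block.* This is the usual surrogate argument (cf. [13, 14]). The sets
$$S_i=\{x\in E:(H_i(x)+Q_i)\cap(-\operatorname{int}Q_i)\ne\emptyset\}$$
are convex by natural quasiconvexity. By (iii), their intersection is empty. We replace them, one at a time, by convex sets
$$U_i=\{x\in E:\inf\lambda_i(H_i(x))<0\},\qquad\lambda_i\in Q_i^*\setminus\{0\},$$
while keeping the intersection empty.

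To replace $S_i$, let $V$ be the intersection of $E$ with the other current sets. The set $H_i(V)+Q_i$ is convex by Proposition 2.1, and it misses $-\operatorname{int}Q_i$. Separation gives $\lambda_i\in Q_i^*\setminus\{0\}$ that is nonnegative on it. (If $V=\emptyset$, take any element of $Q_i^*\setminus\{0\}$.) Thus $V\cap U_i=\emptyset$. After $k$ replacements,
$$U_1\cap\dots\cap U_k=\emptyset. \tag{8}$$

We have $\lambda_i(b_i)\le0$. If equality holds, then $\lambda_i(h_i)\le0$ because $d$ is critical. Define
$$I=\{i:\lambda_i(b_i)=\lambda_i(h_i)=0\},\qquad N=\{i\in I:H_i\text{ is degenerate}\},\qquad R=I\setminus N,$$
and
$$B=\{(x,y)\in T''(\operatorname{epi}H,p,d):\lambda_i(y_i)<0\text{ for all }i\in N\}.$$
In Steps 2 and 3 we deduce the following from (8).

**Claim.** No nonempty finite sum $(\bar x,\bar y)$ of elements of $B$ satisfies $\lambda_i(\bar y_i)<0$ for all $i\in R$.

*Step 2: the convex blocks may be assumed Lipschitz.* Let $J$ index the convex blocks, and consider the convex set
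$$\tilde E=\{(x,y_J):x\in E,\ y_j\in H_j(x)+Q_j\text{ for }j\in J\}.$$
On $\tilde E$ define $\tilde H_j(x,y_J)=\{y_j\}$ for $j\in J$, and $\tilde H_i(x,y_J)=H_i(x)$ for $i\notin J$. Replace $x_0$ by $(x_0,b_J)$ and $u$ by $(u,h_J)$.

The blocks indexed by $J$ are now convex and Lipschitz. The other blocks retain connected quasiconvexity, and they retain the Lipschitz property and radial extremality if they had them. Each new set $\tilde U_i$ projects into $U_i$, so (8) persists.

The continuous linear map $(x,y)\mapsto((x,y_J),y)$ sends $\operatorname{epi}H$ into $\operatorname{epi}\tilde H$. It therefore sends the old composed cone into the new one, without changing the $W$-component. So it suffices to prove the Claim for the new data, with the same $I$, $N$ and $R$. By (ii), after renumbering we may assume that $H_2,\dots,H_k$ are Lipschitz near $x_0$.

*Step 3: proof of the Claim.* Suppose that $(\bar x,\bar y)=\sum_l(x^l,y^l)$ violates it. For each $i$, the elements $(x^l,y_i^l)$ belong to
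$$\mathcal T_i=T''\bigl(\operatorname{epi}H_i,(x_0,b_i),(u,h_i)\bigr).$$
We show that for every $i$ there is $(\xi^i,\eta^i)\in\mathcal T_i$, descending for $\lambda_i$, such that
$$\bar x-\xi^i\in\mathcal K(U_i). \tag{9}$$

Case 1: $i\notin R$. Then $i\notin I$ or $i\in N$, and in both situations every $(x^l,y_i^l)$ is descending. Let $(\xi^i,\eta^i)$ be half of one of them. Relation (9) follows from (4), since $\mathcal K(U_i)$ is a convex cone.

Case 2: $i\in R$. Some term satisfies $\lambda_i(y_i^l)<0$. Put $(\xi^i,\eta^i)=\varepsilon(x^l,y_i^l)$, where $\varepsilon\in(0,1)$ is so small that $\lambda_i(\bar y_i-\eta^i)<0$. The element $(\bar x-\xi^i,\bar y_i-\eta^i)$ is still a finite sum of elements of $\mathcal T_i$. Proposition 3.1 gives (9).

By (4) and (9), $\bar x\in\mathcal K(U_1)$. Applying Proposition 3.2 successively to $H_2,\dots,H_k$, we obtain $\bar x\in\mathcal K(U_1\cap\dots\cap U_k)$. This contradicts (8) and proves the Claim.

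*Step 4: the multipliers.* Regard each $\lambda_i$ as a functional on $W$. If $R=\emptyset$, the Claim says that $B=\emptyset$. Since the composed cone contains zero, $N$ is then nonempty, and $\max_{i\in N}\lambda_i\ge0$ on $A$.

Now let $R\ne\emptyset$. The nonempty finite sums of the vectors $(\lambda_i(y_i))_{i\in R}$, $(x,y)\in B$, form a convex set. By the Claim, this set misses the open negative orthant. Hence there are $\alpha_i\ge0$, $i\in R$, not all zero, such that
$$\Lambda=\sum_{i\in R}\alpha_i\lambda_i$$
satisfies $\Lambda(y)\ge0$ for all $(x,y)\in B$. (If $B=\emptyset$, any such weights will do.) The functional $\Lambda$ is nonzero because its terms act on different factors. At each point of $A$, either $\Lambda$ or some $\lambda_i$ with $i\in N$ is nonnegative.

In both situations we have at most $m+1$ nonzero elements of $Q^*=C^*\times D^*$ that vanish at $b$ and $h$ and whose maximum is nonnegative on $A$. Since $0\in A$, (7) follows. Each of these pairs satisfies $\psi_j(z_0)=0$ and $\phi_j(v)+\psi_j(w)=0$. Both terms of the last sum are nonpositive because $d$ is critical, which gives (6). □

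**Corollary 4.1** *Let $x_0$ be a weakly efficient solution of (CSVVEP), and let $(u,v,w)$ be a critical direction. Suppose that*

(i) *$F_{x_0}$ is $C$-convex, or it is connectedly $C$-quasiconvex and $(u,v)$ is radially extreme for it at $(x_0,0)$;*

(ii) *$G$ is $D$-convex, or it is connectedly $D$-quasiconvex and $(u,w)$ is radially extreme for it at $(x_0,z_0)$;*

(iii) *if neither map is convex, then one of them is cone-Lipschitz near $x_0$.*

*Then there are $\phi\in C^*$ and $\psi\in D^*$, not both zero, such that*
$$\inf_{(y,z)\in A}[\phi(y)+\psi(z)]=0\qquad\text{and}\qquad\phi(v)=\psi(w)=\psi(z_0)=0. \tag{10}$$
*If some $(y,z)\in A$ has $z\in-\operatorname{int}D+\mathbb Rz_0$, then $\phi\ne0$.*

*Proof* Apply Theorem 4.1 to the blocks $F_{x_0}$ and $G$, for which $m=0$. If $\phi=0$, then $\psi\neq0$ is negative on $-\operatorname{int}D+\mathbb Rz_0$. This proves the last assertion. □

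**Corollary 4.2** *Let $Y$ and $Z$ be finite-dimensional, and suppose that $C^*$ and $D^*$ have no two-dimensional faces. Let $F_{x_0}$ and $G$ be single-valued and continuous, with convex level sets as in Proposition 2.2, and let one of them be Lipschitz near the weakly efficient solution $x_0$. Then the conclusion of Corollary 4.1 holds for every critical direction $(u,v,w)$ in which $v\notin C$ and $w\notin D$ are the Hadamard directional derivatives of $F_{x_0}$ and $G$ along $u$.*

*Proof* Combine Proposition 2.2, Remark 3.1 and Corollary 4.1. □

**Remark 4.1** When both maps are convex, Corollary 4.1 gives [4, Theorem 4.5]. The directions used there have the form $(u,v,w'+z_0)$ with $v\in-C$ and $w'\in-D$. They are critical whenever the epiderivative is nonempty, which the conclusion of that theorem requires.

In our proof, the functionals $\lambda_i$ are chosen before the direction. Thus only the scalar weights attached to them depend on $d$.

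The first example shows that both the passage to the composed epiderivative and radial extremality are needed.

**Example 4.1** Let $E=\mathbb R_+\times\mathbb R$, $C=\mathbb R^2_+$, $D=\mathbb R_+$, $x_0=0$ and $z_0=0$. Define
$$F_{x_0}(x)=\{rMx:1\le r\le2\},\qquad Mx=(x_2,-x_1),\qquad G(x)=\{-x_2\}.$$
Here and below, one can take $F(x,\cdot)=\{0\}$ for $x\ne x_0$. Feasible points have $x_2\ge0$, so $x_0$ is weakly efficient.

Given $r,r'\in[1,2]$ and $\theta\in[0,1]$, define $\bar r\in[1,2]$ by $1/\bar r=(1-\theta)/r+\theta/r'$. Then $\bar rM((1-\theta)x+\theta x')$ is a convex combination of $rMx$ and $r'Mx'$. Thus the Lipschitz map $F_{x_0}$ satisfies Proposition 2.1(b).

The set $\operatorname{epi}H$ is a closed cone, so the range of the first-order epiderivative is $H(E)+Q$. It contains the points
$$(y_1,y_2,z)=(1,0,-1),\qquad(-2,0,1),\qquad(0,-1,0). \tag{11}$$
A multiplier that is nonnegative at these points has $\phi_1\ge\psi\ge2\phi_1$ and $\phi_2=0$, so it is zero. Hence the first-order and the global multiplier rules both fail.

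Take $u=(1,0)$, $v=(0,-2)$ and $w=0$. The direction $(u,v)$ is radially extreme, so Corollary 4.1 applies. Along this direction $r$ must tend to $2$, and
$$D''H_+(0,0,u,(v,w))(x)=\{(y,z):y_1\ge2x_2,\ y_2\ge-2x_1,\ z\ge-x_2\}.$$
Thus $A=\{(y,z):y_1+2z\ge0\}$, and (10) holds with $\phi=(1,0)$ and $\psi=2$.

With the same $u$ and $w$, the value $v=(0,-1)$ gives a critical direction that is not radially extreme. All $r\in[1,2]$ remain available, so $A$ contains the points (11), and (10) fails.

**Example 4.2** Add to the objective in Example 4.1 the block $\Psi(x_1)$ of Example 3.1, with direction value $(0,0,0,-1)$. Keep $u=(1,0)$, $w=0$ and the value $(0,-2)$ for the first block. Only the new block fails to be Lipschitz, and Theorem 4.1 applies with $m=0$. Up to the order of the coordinates,
$$A=\{(y_1,y_2,z):y_1+2z\ge0\}\times A_0.$$
This set is closed, nonconvex and equal to $A+Q$. The closed cone generated by $H(E)+Q$ is nonconvex as well: it misses $\{y_1<0,\ z<0\}$, whereas by (11) its convex hull meets this set. The same argument applies to the closure of the range of the first-order epiderivative. So results that assume convexity of any of these three sets do not apply.

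The last example shows that the number $m+1$ is sharp.

**Example 4.3** Let $m\ge1$, $E=\mathbb R^m\times\mathbb R$, $C=\mathbb R^{m+1}_+$, $D=\mathbb R_+$, $x_0=0$ and $z_0=0$. Define the single-valued maps
$$F_{x_0}(\xi,s)=(\min\{\xi_1,0\},\dots,\min\{\xi_m,0\},-s),\qquad G(\xi,s)=-\sum_{j=1}^m\xi_j.$$
Every feasible point has some $\xi_j\ge0$, so $x_0$ is weakly efficient. The scalar components form Lipschitz, connectedly quasiconvex blocks. Exactly $m$ of them are degenerate in the direction
$$u=(0,1),\qquad v=(0,\dots,0,-1),\qquad w=0,$$
and for this direction $A=H(E)+Q$.

Fix $j\le m$, and take $s=1$, $\xi_j=m$ and $\xi_i=-1$ for $i\ne j$. The $j$th component of $H$ is then zero, and all the others are negative. So any family satisfying (7) contains a positive multiple of the $j$th coordinate functional. These $m$ functionals are all negative at $\xi=(-1,\dots,-1)$. Hence $m+1$ multipliers are necessary.

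As a single block, this $F_{x_0}$ is Lipschitz and has convex level sets, and $(u,v)$ is radially extreme for it. Therefore, for general cones, connected quasiconvexity in Corollary 4.1 cannot be replaced by convexity of the level sets.

## 5 Conclusions

The multiplier rule of [4, Theorem 4.5] remains valid for connectedly quasiconvex blocks, provided that the critical direction is radially extreme for each nonconvex block and that at most one nonconvex block fails to be cone-Lipschitz near the solution. If $m$ blocks are degenerate, $m+1$ multipliers suffice and may be needed.

These conditions are necessary only. The sufficient condition of [4, Theorem 4.6] does not extend to this class without further hypotheses, as the objective $x\mapsto x^3$ with an inactive constraint shows. We do not know whether hypothesis (ii) of Theorem 4.1 can be removed.
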